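\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\reals{\mathbb{R}}
\def\comps{\mathbb{C}}
\newtheorem{definition}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\title{A Sliding-Window Proof of the\\Stable Linear Takens' Embedding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yap and Rozell showed that a delay coordinate map preserves distances on the
attractor of a linear dynamical system up to an explicit distortion. Their proof
computes a Gram matrix entry by entry and then locates its eigenvalues with
Gershgorin disks. We prove the same theorem, with the same hypotheses and
constants, without either step. Moving the observation window by one sample
changes the correlation matrix of the modes by only two rank-one terms, yet it
turns every off-diagonal entry through a definite angle. Those entries must
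therefore be small, and one use of the Cauchy--Schwarz inequality gives the
required estimate. The argument also lowers the factor $2d-1$ in the sufficient
number of delays to $\sqrt{d(2d-1)}$, where $d$ is the number of frequencies.
Two worked examples illustrate the constants.
\end{abstract}

\section{Introduction}

A dynamical system with state $x(t)\in\reals^N$ is often visible only through a
scalar time series $s(t)=h(x(t))$. The usual substitute for the hidden state is
a window of $M$ samples taken $T_s$ apart, which defines the \emph{delay
coordinate map}
\[
 F(x(t))=[\,s(t)\;\; s(t-T_s)\;\cdots\; s(t-(M-1)T_s)\,]^T .
\]
By Takens' theorem~\cite{takens,sauer}, a long enough window generically
determines the state on a low-dimensional attractor. With noisy data one needs
more, namely that $F$ roughly preserve distances. Yap and Rozell~\cite{yr}
proved such a guarantee, with explicit constants, for linear systems and linear
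observation functions.

This paper gives a short, self-contained proof of their main theorem. The idea
is to write the $k$-th sample as the sum of the entries of a vector $a_k$, with
one entry per mode. Then $a_{k+1}=Da_k$ for a diagonal unitary matrix $D$. The
energy in the window is the sum of all entries of
$R=\sum_{k=0}^{M-1}a_ka_k^H$, and sliding the window by one sample gives
\[
 R-DRD^H=a_0a_0^H-a_Ma_M^H .
\]
The left side controls the off-diagonal part of $R$, while the right side stays
bounded as $M$ grows. The energy is therefore close to the trace
$M\|a_0\|_2^2$, and the theorem is this fact expressed in state space
coordinates.

\section{Background and Related Work}

We first fix the setting, in the notation of~\cite{yr}, and then describe the
existing routes to the theorem.

\subsection{Linear Systems and Delay Coordinate Maps}

We write $j$ for the imaginary unit, $u^*$ for the entrywise conjugate, $u^H$
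for the conjugate transpose and $\|\cdot\|_F$ for the Frobenius norm.

\begin{definition}
A system $\dot x=\Psi x$ with $\Psi\in\reals^{N\times N}$ has \textbf{class
$\mathcal A(d)$} if the eigenvalues of $\Psi$ are distinct, $2d$ of them are
$\pm j\theta_1,\dots,\pm j\theta_d$ with $\theta_i>0$, and all others lie in the
open left half-plane.
\end{definition}

Let $v_i$ be a unit eigenvector for $j\theta_i$, and put
\[
 V=(v_1\,|\,v_1^*\,|\cdots|\,v_d\,|\,v_d^*),\qquad
 \Lambda=\operatorname{diag}(j\theta_1,-j\theta_1,\dots,j\theta_d,-j\theta_d).
\]
The columns of $V$ are independent. One step backward in time is multiplication
by $\Phi=e^{-\Psi T_s}$, and
\[
 \Phi V=VD,\qquad D=e^{-\Lambda T_s}=\operatorname{diag}(z_1,\dots,z_{2d}),
\]
where $z_1,\dots,z_{2d}$ are the numbers $e^{\mp j\theta_iT_s}$. For a linear
observation function $h\in\reals^N$, the entries of $F(x)$ are $h^T\Phi^kx$ for
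$k=0,\dots,M-1$.

\subsection{Attractor Embeddings}

In steady state, a trajectory through $V\alpha_0\in\reals^N$ traces out the
\emph{attractor} $\mathcal M=\{Ve^{\Lambda t}\alpha_0:t\in\reals\}$. We will use
only that $\mathcal M$ lies in the column span of $V$.

\begin{definition}
The map $F$ is a \textbf{stable embedding} of $\mathcal M$, with scaling
constant $C$ and conditioning $\delta<1$, if all distinct $x,y\in\mathcal M$
satisfy
\begin{equation}\label{eq:stable}
 C(1-\delta)\le Q(x,y):=\frac{\|F(x)-F(y)\|_2^2}{\|x-y\|_2^2}\le C(1+\delta).
\end{equation}
\end{definition}

\subsection{Related Work}

The proof in~\cite{yr} treats the rows of $FV$ as a frame. It evaluates the
entries of the $2d\times2d$ Gram matrix as Dirichlet kernels, bounds the
Gershgorin radii, and converts the resulting frame bounds into $C$ and $\delta$.
Later work has widened the setting. Eftekhari et al.~\cite{eftekhari} treat
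nonlinear systems with random observation functions. Ng and Kutz~\cite{ng}
consider uneven delays, again with Vandermonde matrices and Gershgorin's theorem
as tools.

The underlying estimate also belongs to the study of Vandermonde matrices with
nodes on the unit circle, which is reviewed by Aubel and
B\"olcskei~\cite{aubel}. As they report, Ferreira~\cite{ferreira} and
Baz\'an~\cite{bazan} applied Gershgorin's theorem to these matrices, and
Baz\'an's error term is the quantity $(2d-1)\nu$ that appears below. Factoring
out the observation weights and following Baz\'an is the simplest earlier route
to the theorem that we know.

A deeper route is the large sieve of Montgomery and Vaughan~\cite{mv}, given in
two-sided form in~\cite[Sec.~5.1]{aubel}. It splits the error into two terms,
one from each end of the window, and bounds each by a generalized Hilbert
inequality. The resulting error term is at most $\pi\nu$ for every $d$. This is
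better than our bounds for large $d$, but it does not recover the constants
of~\cite{yr} for $d=1,2$. Our proof shares its reduction to the ends of the
window.

The devices we use are classical. The sliding identity is a Stein equation,
familiar from the theory of displacement structure~\cite{kailath}, and the same
telescoping drives the standard proof of the mean ergodic theorem. Bounding the
solution of such an equation by its right side divided by a spectral gap is
standard in perturbation theory~\cite{davis}. Comparing a time-averaged outer
product with its diagonal is customary in work on quantum
equilibration~\cite{short}. Our contribution is to combine these into a proof of
the embedding theorem. No result from the cited works is assumed.

\section{Stable Embeddings from a Sliding Window}

We now state the theorem, compare the new proof with the earlier ones, and
record a sharper bound that comes with it.

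\subsection{Stable Takens' Embeddings}

Three sets of quantities enter. The shape of the eigenbasis is described by
$A_1>0$ and $A_2$, the least and greatest eigenvalues of $V^HV$. The visibility
of the modes is described by $\kappa_1$ and $\kappa_2$, the least and greatest
of the numbers $|v_i^Hh|/\|h\|_2$. The separation of the frequencies is
described by $\nu$, the greatest of the numbers $|\sin(\theta_iT_s)|^{-1}$ and
$|\sin((\theta_i\pm\theta_l)T_s/2)|^{-1}$ with $i\ne l$. Since
$|e^{ja}-e^{jb}|=2|\sin((a-b)/2)|$, this says that
\begin{equation}\label{eq:gap}
 \min_{p\ne q}|z_p-z_q|=2/\nu .
\end{equation}

\begin{thm}[Stable Linear Takens' Embedding {\cite[Theorem III.2]{yr}}]
\label{thm:main}
Let $F$ be the delay coordinate map with $M$ delays and sampling interval
$T_s>0$ for a system of class $\mathcal A(d)$ in steady state. Let the
observation function satisfy $\|h\|_2^2=2d/M$ and $v_i^Hh\neq0$ for every $i$,
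and let the $2d$ numbers $e^{\pm j\theta_iT_s}$ be distinct and non-real. If
\begin{equation}\label{eq:M}
 M>(2d-1)\,\nu\,\frac{A_2\kappa_2^2}{A_1\kappa_1^2},
\end{equation}
then \eqref{eq:stable} holds for all distinct $x,y\in\mathcal M$ with
$C=d\left(\frac{\kappa_1^2}{A_2}+\frac{\kappa_2^2}{A_1}\right)$ and
$\delta=\delta_0+\delta_1(M)<1$, where
\[
 \delta_0=\frac{A_2\kappa_2^2-A_1\kappa_1^2}{A_2\kappa_2^2+A_1\kappa_1^2},
 \qquad
 \delta_1(M)=\frac{(2d-1)\nu}{M}\cdot
 \frac{2A_2\kappa_2^2}{A_2\kappa_2^2+A_1\kappa_1^2}
 =\frac{(2d-1)\nu}{M}\,(1+\delta_0).
\]
\end{thm}

\emph{Proof: See Appendix~\ref{app:main}.}

The proof follows a single difference $x-y$ along the flow. It needs no frames,
Dirichlet kernels or eigenvalue localization. It does not separate a mode from
its conjugate, and it gives both sides of \eqref{eq:stable} at once.

The saving in length is large relative to~\cite{yr}. It is modest relative to
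the Vandermonde route, which can also be written compactly. That route, however,
must still evaluate and bound the interaction of each pair of modes and then
reassemble the bounds. Here the telescoping that underlies a geometric sum is
done once, for the whole matrix, and no individual entry is evaluated or
bounded.

\subsection{Sharper Constants}

The same argument proves more than the theorem asks. Define
\[
 \rho=\Bigg(\sum_{1\le p<q\le 2d}\frac{4}{|z_p-z_q|^2}\Bigg)^{1/2}.
\]
The sum has $d(2d-1)$ terms, each at most $\nu^2$, so
$\rho\le\sqrt{d(2d-1)}\,\nu\le(2d-1)\nu$.

\begin{cor}\label{cor:rho}
Theorem~\ref{thm:main} remains true if $(2d-1)\nu$ is replaced, both in
\eqref{eq:M} and in $\delta_1(M)$, by $\sqrt{d(2d-1)}\,\nu$ or by $\rho$.
\end{cor}

\emph{Proof: See Appendix~\ref{app:cor}.}

The corollary shows that the proof is not Gershgorin's estimate in other
notation. The Vandermonde route retains only that a $2d\times 2d$ Gram matrix
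has diagonal entries $M$ and off-diagonal entries of modulus at most $\nu$. That
information cannot give an error below $(2d-1)\nu$, because the matrix with
every off-diagonal entry equal to $\nu$ has the eigenvalue $M+(2d-1)\nu$. The
constant $\sqrt{d(2d-1)}\,\nu$ is strictly smaller for all $d\ge2$.

\section{Worked Examples}

Two direct calculations show how the constants behave. Neither is needed for the
proofs.

\subsection{Tightness for One Frequency}

For $d=1$ all three constants equal $\nu$, and this value can be attained. Take
$N=2$, $v_1=\frac1{\sqrt2}[1,\;j]^T$ and $\theta_1T_s=\pi/4$. The attractor is a
circle, $\Phi$ is a rotation, $C=1$, $\delta_0=0$ and $\nu=\sqrt2$. Let
$\varphi$ be the angle from $h$ to $x-y$, measured in the direction of that
rotation. For $M\equiv2\pmod 4$,
\[
 Q(x,y)=\frac2M\sum_{k=0}^{M-1}\cos^2\!\Big(\varphi+\frac{k\pi}4\Big)
       =1+\frac{\cos2\varphi-\sin2\varphi}{M}.
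\]
Chords of a circle point in every direction, so $Q$ reaches both of the bounds
$1\pm\nu/M$.

\subsection{Convergence Speed}

The first experiment of~\cite{yr} has $d=3$, $T_s=1$, frequencies $2.3129$,
$0.1765$ and $1.4861$, and $\delta_0=0.1647$. Table~\ref{tab:delays} lists the
number of delays after which each bound guarantees $\delta\le\delta_0+0.2$. In
the simulation reported in~\cite{yr}, the largest sampled value of $Q$ met this
tolerance at about $30$ delays. Corollary~\ref{cor:rho} thus closes most of the
gap between theory and experiment in this example.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Constant & $(2d-1)\nu$ & $\sqrt{d(2d-1)}\,\nu$ & $\rho$\\ \hline
Value & 28.5 & 22.1 & 8.0\\ \hline
Sufficient $M$ & 166 & 129 & 47\\ \hline
\end{tabular}
\caption{Delays sufficient for $\delta\le\delta_0+0.2$ in the three-frequency
example.}
\label{tab:delays}
\end{table}

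\section{Conclusion}

The stable linear Takens' embedding theorem follows from one shift of the
observation window and the Cauchy--Schwarz inequality. The proof also explains
the two parts of the conditioning. The trace of $R$ reflects how unevenly the
modes are shaped and observed, and it produces the plateau $\delta_0$. The
off-diagonal part of $R$ is determined by the two ends of the window, and it
produces the term $\delta_1(M)$ of order $1/M$. The argument relies on equal
spacing of the delays, so it does not address the uneven sampling studied
in~\cite{ng}.

\appendices
\section{Proof of the Stable Embedding Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $x-y=V\alpha$ with $\alpha\neq0$. Let $a_0\in\comps^{2d}$ have entries
$(h^TV)_p\,\alpha_p$, and put
\[
 a_k=D^ka_0,\qquad R=\sum_{k=0}^{M-1}a_ka_k^H .
\]
All the $a_k$ have the same norm, and the entries of $a_k$ add up to
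$h^TVD^k\alpha=h^T\Phi^k(x-y)$. Hence $R$ has trace $M\|a_0\|_2^2$, and the sum
of all its entries is $\|F(x)-F(y)\|_2^2$.

Since $Da_k=a_{k+1}$, we have $R-DRD^H=a_0a_0^H-a_Ma_M^H$. The $(p,q)$ entry on
the left is $(1-z_pz_q^*)R_{pq}$, and $|1-z_pz_q^*|=|z_p-z_q|$. Taking squared
Frobenius norms gives
\begin{equation}\label{eq:slide}
 \sum_{p\ne q}|z_p-z_q|^2|R_{pq}|^2
 =\|a_0\|_2^4+\|a_M\|_2^4-2|a_0^Ha_M|^2\le2\|a_0\|_2^4 .
\end{equation}
So $\sum_{p\ne q}|R_{pq}|^2\le\nu^2\|a_0\|_2^4/2$ by \eqref{eq:gap}. The
Cauchy--Schwarz inequality over these $2d(2d-1)$ entries yields
\begin{equation}\label{eq:energy}
 \Big|\,\|F(x)-F(y)\|_2^2-M\|a_0\|_2^2\,\Big|
 =\Big|\sum_{p\ne q}R_{pq}\Big|
 \le\sqrt{d(2d-1)}\,\nu\,\|a_0\|_2^2\le(2d-1)\nu\,\|a_0\|_2^2 .
\end{equation}

It remains to read off the constants. Let $P=M\|a_0\|_2^2/\|x-y\|_2^2$. Because
$h$ is real and $M\|h\|_2^2=2d$, each $M|(h^TV)_p|^2$ lies in
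$[2d\kappa_1^2,\,2d\kappa_2^2]$. Also
$A_1\|\alpha\|_2^2\le\|x-y\|_2^2\le A_2\|\alpha\|_2^2$. Therefore
\[
 C(1-\delta_0)=\frac{2d\kappa_1^2}{A_2}\le P\le
 \frac{2d\kappa_2^2}{A_1}=C(1+\delta_0).
\]
Dividing \eqref{eq:energy} by $\|x-y\|_2^2$ gives
$|Q(x,y)-P|\le(2d-1)\nu P/M\le C\delta_1(M)$. Thus
$|Q(x,y)-C|\le C(\delta_0+\delta_1(M))$, which is \eqref{eq:stable}. Finally,
$\delta<1$ is equivalent to
$\frac{(2d-1)\nu}{M}<\frac{1-\delta_0}{1+\delta_0}
=\frac{A_1\kappa_1^2}{A_2\kappa_2^2}$, which is \eqref{eq:M}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rho}}\label{app:cor}

\begin{proof}
The constant $\sqrt{d(2d-1)}\,\nu$ already appears in \eqref{eq:energy}. To
obtain $\rho$, keep the weights of \eqref{eq:slide} in the Cauchy--Schwarz step:
\[
 \Big|\sum_{p\ne q}R_{pq}\Big|^2
 \le\Big(\sum_{p\ne q}|z_p-z_q|^{-2}\Big)\cdot2\|a_0\|_2^4
 =\rho^2\|a_0\|_2^4 .
\]
The last paragraph of the preceding proof applies with either constant in place
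of $(2d-1)\nu$.
\end{proof}

\end{document}
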